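# The exact bandwidth condition for uniform complete convergence of density and regression estimates over weight functions with a given modulus of continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be a random sample from a uniformly continuous density $f$ on $R^k$, and let

$$\hat f_n(x)=\frac1{nv_n}\sum_{i=1}^nW\Big(\frac{x_1-X_{i1}}{b_1(n)},\dots,\frac{x_k-X_{ik}}{b_k(n)}\Big),\qquad v_n=b_1(n)\cdots b_k(n),$$

where each $b_j(n)\to0$. Fix a concave modulus of continuity $\omega$. It is shown that $\|\hat f_n-f\|_\infty\to0$ completely for every integrable $W$ with integral one and modulus of continuity $O(\omega)$ if and only if

$$\frac{nv_n}{\log n}\to\infty\qquad\text{and}\qquad\lim_{\theta\downarrow0}\limsup_{n\to\infty}\frac1{nv_n}\sum_{i=1}^n\omega(\theta^i)=0 .$$

No condition is placed on the support or the decay of $W$. The second condition is redundant for log-Hölder weight functions, but no bandwidth sequence serves all uniformly continuous ones. The same criterion holds for the regression estimate on sets where $f$ is bounded away from zero, if the response $Y$ is bounded and $h(x)=E(Y|X=x)f(x)$ is uniformly continuous. Finally, suppose that $h$ is uniformly continuous, $v_n\asymp n^{-\beta}$ with $0<\beta<1$, and $W$ has modulus $O((\log(1/\delta))^{-\beta})$. Then the estimate of $h$ converges uniformly and completely if and only if $E|Y|^{2/(1-\beta)}<\infty$.

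*Key words and phrases:* Kernel estimates, modulus of continuity, bandwidth, complete convergence.

*AMS Classification:* Primary 62G07, 62G08; Secondary 60F15.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^k\times R$. Suppose that $X$ has a density $f$ and $E|Y|<\infty$, and put $m(x)=E(Y|X=x)$ and $h=mf$. The bandwidths $b_1(n),\dots,b_k(n)$ are positive and tend to zero. Write

$$v_n=b_1(n)\cdots b_k(n),\qquad\lambda_n=nv_n,$$

and let $x/b(n)$ denote coordinatewise division. A bounded integrable Borel weight function $W$ defines the estimates

$$\hat f_n(x)=\frac1{\lambda_n}\sum_{i=1}^nW\Big(\frac{x-X_i}{b(n)}\Big),\qquad\hat h_n(x)=\frac1{\lambda_n}\sum_{i=1}^nY_iW\Big(\frac{x-X_i}{b(n)}\Big),$$

and $\hat m_n=\hat h_n/\hat f_n$, with $\hat m_n=0$ where $\hat f_n=0$. A sequence $Z_n$ tends to zero *completely* if $\sum_nP(|Z_n|>\varepsilon)<\infty$ for all $\varepsilon>0$.

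Cheng and Taylor [2, Theorem 1] proved that $\|\hat f_n-f\|_\infty\to0$ completely when $f$ is uniformly continuous and $W$ is a probability density that is continuous on a compact box and zero outside it. They imposed three further conditions: $nv_n^2>n^\delta$ for some $\delta>0$, a moment of $X$ of positive order, and a bound $o(v_n)$ on the modulus of continuity of $W$ at a polynomially small scale. Their Theorem 3 treats $\hat m_n$ for bounded $Y$.

Two lines of work go further, and in both the bandwidth requirement is $\lambda_n/\log n\to\infty$. The first, due to Bertrand-Retali [1] and Devroye and Wagner [5], allows weight functions that are continuous almost everywhere and have an integrable envelope. A weak form of the envelope condition is

$$\int\sup_{|u|<1}|W(x+u)|\,dx<\infty,\tag{1.1}$$

where $|\cdot|$ is the maximum norm. See Wu and Wu [15] for a version on manifolds. The second, due to Giné and Guillou [10] and Einmahl and Mason [7], uses weight functions of Vapnik–Chervonenkis (VC) type. Neither decides what happens for a continuous integrable $W$ in general.

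This paper settles that question for each class of weight functions defined by a modulus of continuity. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. It is subadditive, and $\omega(\delta)\ge\omega(1)\min(\delta,1)$. Put

$$\omega_W(\delta)=\sup_{|s-t|\le\delta}|W(s)-W(t)|,$$

and let $\mathcal C_\omega$ be the class of integrable $W$ with $\omega_W\le C\omega$ for some constant $C$. Members of $\mathcal C_\omega$ are bounded. Consider the conditions

$$\lambda_n/\log n\to\infty,\tag{C1}$$

$$\lim_{\theta\downarrow0}\ \limsup_{n\to\infty}\ \frac1{\lambda_n}\sum_{i=1}^n\omega(\theta^i)=0.\tag{C2}$$

For uniformly continuous $f$, Theorems 1 and 2 show that these conditions are necessary and sufficient for uniform complete convergence of $\hat f_n$ with every $W\in\mathcal C_\omega$ of integral one. Necessity refers to the class, and not to each of its members. Theorem 3 gives the same criterion for regression with a bounded response. Theorem 4 finds the exact moment condition on $Y$ for $\hat h_n$ when $v_n$ is of the order of a power of $n$.

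Condition (C1) is classical. To our knowledge (C2) is new. It arises because a displacement of $x$ at the $i$th of a geometric sequence of scales can move one more observation onto a narrow peak in the tail of $W$, and such a peak can have height $\omega(\theta^i)$.

Sufficiency will be proved for a class larger than $\mathcal C_\omega$, which contains both earlier families. Let $N_W(n,a)$ be the least integer $N$ such that, for all $x_1,\dots,x_n\in R^k$, the set

$$\{(W(t-x_1),\dots,W(t-x_n)):t\in R^k\}$$

can be covered by $N$ closed balls of radius $a$ in the maximum norm.

**DEFINITION.** A bounded integrable Borel function $W$ is *$\omega$-regular* if, for some $A\ge1$,

$$N_W(n,A\omega(\delta))\le(n/\delta)^A\qquad(n\ge1,\ 0<\delta\le1/2).\tag{1.2}$$

A Borel function $W$ is *$\omega$-admissible* if for every $\varepsilon>0$ there are $\omega$-regular $W_1,W_2$ with $|W-W_1|\le W_2$ and $\int W_2<\varepsilon$.

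Every $\omega$-regular function is $\omega$-admissible. The main examples of moduli are $L_\gamma$, $\gamma>0$, defined by $L_\gamma(\delta)=(\log(1/\delta))^{-\gamma}$ for $0<\delta\le e^{-1-\gamma}$ and constant for larger $\delta$.

Throughout, $n\ge2$, $r=\lceil\log n\rceil$ and $\|Z\|_r=(E|Z|^r)^{1/r}$. The variables $\sigma_i$ are independent symmetric signs, independent of the sample. Suprema over $t\in R^k$ of jointly Borel functions are universally measurable, so Fubini's theorem applies to them on completed probability spaces. Four standard facts will be used.

(P1) Markov's inequality gives $P(|Z|>e^2\|Z\|_r)\le n^{-2}$. Thus $\|Z_n\|_r\to0$ implies $Z_n\to0$ completely.

(P2) If $N\ge1$ and $P(Z>x)\le Ne^{-x/s}$ for all $x>0$, then $\|Z^+\|_r\le s(\log N+r)$. This follows by comparison with a shifted exponential variable.

(P3) If $z^1,\dots,z^N\in R^n$ have Euclidean norm at most $\kappa$, then the sub-Gaussian tail bound and (P2) give
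$$\Big\|\max_j\Big|\sum_i\sigma_iz^j_i\Big|\Big\|_r\le\kappa\sqrt{2(\log2N+r)}.$$

(P4) Symmetrization [12, Lemma 6.3] gives, for independent $Z_i$,
$$\Big\|\sup_t\Big|\sum_i(g_t(Z_i)-Eg_t(Z_i))\Big|\Big\|_r\le2\Big\|\sup_t\Big|\sum_i\sigma_ig_t(Z_i)\Big|\Big\|_r.$$

## 2. Main results

The first lemma supplies the examples. Say that $W$ is of *VC type* if there are constants $C,\nu$ such that, for every probability measure $P'$ and every $0<\varepsilon<1$, the functions $W(t-\cdot)$ can be covered by $C\varepsilon^{-\nu}$ balls of radius $\varepsilon$ in $L^2(P')$.

**LEMMA 1.** *(i) Every $W\in\mathcal C_\omega$ is $\omega$-regular.*

*(ii) A bounded integrable Borel $W$ of VC type is $\omega$-regular for every $\omega$.*

*(iii) Let $W$ be Borel and continuous almost everywhere. If $|W|\le G$ for some $G\in\mathcal C_\omega$, then $W$ is $\omega$-admissible. If (1.1) holds, then $W$ is $\omega$-admissible for every $\omega$.*

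PROOF. (i) Let $\omega_W\le C\omega$ and $a=C\omega(\delta)$. Tile $R^k$ by cubes of side $\delta$, and call a cube heavy if $|W|>2a$ somewhere on it. Then $|W|>a$ on the whole cube, so there are at most $\int|W|/(a\delta^k)$ heavy cubes.

If no $t-x_i$ lies in a heavy cube, the vector $(W(t-x_i))_i$ is within $2a$ of the origin. The remaining $t$ lie in at most $n\int|W|/(a\delta^k)$ cubes of side $\delta$, and on each of these the vector varies by at most $a$. Since $a\ge C\omega(1)\delta$,

$$N_W(n,2C\omega(\delta))\le1+\frac{n\int|W|}{C\omega(1)\delta^{k+1}}.$$

This gives (1.2) for large $A$.

(ii) Take $P'$ to be the empirical measure of $x_1,\dots,x_n$ and $\varepsilon=\delta/\sqrt n$. Then $N_W(n,\delta)\le C(\sqrt n/\delta)^\nu$, and $\delta\le\omega(\delta)/\omega(1)$.

(iii) Choose a compactly supported Lipschitz function $0\le\chi\le1$ with $\int G(1-\chi)<\varepsilon/2$. The function $W\chi$ is Riemann integrable. Hence there are compactly supported Lipschitz functions $g_1\le W\chi\le g_2$ with $\int(g_2-g_1)<\varepsilon/2$. Take $W_1=g_1$ and $W_2=g_2-g_1+G(1-\chi)$. Both belong to $\mathcal C_\omega$, so (i) applies.

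Under (1.1), let $H(x)=\sup_{|u|<1}|W(x+u)|$ and $G(x)=\int_{|u|\le1/2}H(x+u)\,du$. Then $|W|\le G\le\int H$, so $H$ is bounded. Therefore $G$ is bounded, Lipschitz and integrable, and it belongs to every $\mathcal C_\omega$. ∎

From now on $D=\|f\|_\infty<\infty$ and $U_i=X_i/b(n)$. The density of $U_i$ is at most $Dv_n$. Define

$$M(a)=\sup_t\#\{i\le n:|W(t-U_i)|>a\}.$$

The next proof uses the auxiliary sample of Vapnik and Chervonenkis [14], taken larger than the original sample as in Devroye [4]. The resulting divisor $\log K$ is what leads to the exact form of (C2).

**LEMMA 2.** *For every bounded integrable Borel $W$, every $a>0$ and every integer $K\ge8$,*

$$\|M(a)\|_r\le KD\lambda_n\operatorname{vol}\{|W|>a/2\}+\frac{2(\log N_W(Kn,a/4)+r)}{\log K}.\tag{2.1}$$

PROOF. Let $U_{il}$, $i\le n$, $l\le K$, be independent copies of $U_1$. Independently, choose $l_1,\dots,l_n$ independent and uniform on $\{1,\dots,K\}$. The selected variables $U_{il_i}$ may be taken as the sample. Put

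$$\Gamma=\sup_t\Big[\#\{i:|W(t-U_{il_i})|>a\}-\#\{(i,l):l\ne l_i,\ |W(t-U_{il})|>a/2\}\Big].$$

Condition on the $l_i$ and the selected variables. For each $t$, the second count has conditional mean at most $\mu=KD\lambda_n\operatorname{vol}\{|W|>a/2\}$. Jensen's inequality therefore gives $\|M(a)\|_r\le\mu+\|\Gamma^+\|_r$.

Now condition on the whole array instead. Cover the vectors $(W(t-U_{il}))_{i,l}$ by $N=N_W(Kn,a/4)$ balls of radius $a/4$. To a ball with centre $z$ attach the set $S=\{(i,l):|z_{il}|>3a/4\}$. If the vector of $t$ lies in this ball, then $S$ contains every pair with $|W(t-U_{il})|>a$, and contains only pairs with $|W(t-U_{il})|>a/2$. Consequently

$$\Gamma\le\max_S(2\xi_S-\#S),\qquad\xi_S=\#\{i:(i,l_i)\in S\}.$$

The variable $\xi_S$ is a sum of independent indicators, and its mean is $\#S/K$. Since $\sqrt K>e$,

$$EK^{\xi_S}\le e^{\#S}\le K^{\#S/2}.$$

Thus $P(\Gamma>x)\le NK^{-x/2}$, and (P2) completes the proof. ∎

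For $\eta>0$ put

$$T(\eta)=\sup_t\sum_{i=1}^n\min(|W(t-U_i)|,\eta),\qquad T=\sup_t\sum_{i=1}^n|W(t-U_i)|.$$

**LEMMA 3.** *If $W$ is $\omega$-regular and (C1), (C2) hold, then $\|T\|_r=O(\lambda_n)$ and*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\|T(\eta)\|_r/\lambda_n=0.$$

PROOF. Let $K\ge\max(8,4^A)$ and $\theta=K^{-1/(2A)}\le1/2$. If $a\ge4A\omega(\theta^i)$, then (1.2) gives

$$\log N_W(Kn,a/4)\le A\log(Kn)+\tfrac i2\log K.$$

Since $\log K\ge2$, the last term of (2.1) is then at most $i+A\log(Kn)+r$.

Let $j(a)=\#\{i\le n:4A\omega(\theta^i)>a\}$. If $j(a)<n$, use the preceding bound with $i=j(a)+1$. If $j(a)=n$, use $M(a)\le n$. In both cases

$$\|M(a)\|_r\le KD\lambda_n\operatorname{vol}\{2|W|>a\}+j(a)+1+A\log(Kn)+r.$$

Since $T(\eta)\le\int_0^\eta M(a)\,da$, Minkowski's inequality yields

$$\|T(\eta)\|_r\le KD\lambda_n\int\min(2|W|,\eta)+4A\sum_{i=1}^n\omega(\theta^i)+\eta\,(1+A\log(Kn)+r).\tag{2.2}$$

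Divide by $\lambda_n$, and let $n\to\infty$, then $\eta\downarrow0$, then $K\to\infty$. The three terms vanish by dominated convergence, (C2) and (C1), respectively. For the bound on $T$, use (2.2) with $\eta=\|W\|_\infty$ and one sufficiently large $K$. ∎

Write

$$\Delta_n(Y,W)=\|\hat h_n-E\hat h_n\|_\infty=\frac1{\lambda_n}\sup_t\Big|\sum_{i=1}^n\big(Y_iW(t-U_i)-EY_iW(t-U_i)\big)\Big|.$$

The choice $Y\equiv1$ corresponds to $\hat f_n$.

**LEMMA 4.** *If $f$ and $Y$ are bounded, $W$ is $\omega$-admissible, and (C1), (C2) hold, then $\|\Delta_n(Y,W)\|_r\to0$.*

PROOF. Assume $|Y|\le1$, and suppose first that $W$ is $\omega$-regular. Fix the sample. Cover the vectors $u=(W(t-U_i))_i$ by at most $N_W(n,\eta)$ balls of radius $\eta$, each containing at least one such vector. Replace each centre $z$ by the *shrunken centre*

$$z_i^*=\operatorname{sgn}(z_i)(|z_i|-\eta)^+.$$

For every $u$ in the ball,

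$$z_i^*\text{ lies between }0\text{ and }u_i,\qquad|u_i-z_i^*|\le\min(|u_i|,2\eta).\tag{2.3}$$

Hence $\sum_i|u_i-z_i^*|\le T(2\eta)$ and $\sum_i(Y_iz_i^*)^2\le\|W\|_\infty T$. Apply (P4), and then (P3) conditionally on the sample, to obtain

$$\tfrac12\lambda_n\|\Delta_n(Y,W)\|_r\le\|T(2\eta)\|_r+\big\{2\|W\|_\infty\|T\|_r(\log2N_W(n,\eta)+r)\big\}^{1/2}.$$

For fixed $\eta$, (1.2) gives $\log N_W(n,\eta)=O(\log n)$. By Lemma 3 and (C1), the last term is $O(\sqrt{\lambda_n\log n})=o(\lambda_n)$. Letting $\eta\downarrow0$ in Lemma 3 proves the assertion for regular $W$.

For admissible $W$, take $W_1,W_2$ as in the definition. Then

$$\Delta_n(Y,W)\le\Delta_n(Y,W_1)+\Delta_n(1,W_2)+2D\int W_2,$$

and $\int W_2$ is arbitrarily small. ∎

The bias is handled by the usual argument.

**LEMMA 5.** *If $h$ is uniformly continuous and $\int W=1$, then $\|E\hat h_n-h\|_\infty\to0$.*

PROOF. The function $h$ is integrable and uniformly continuous, hence bounded. A change of variables gives

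$$\|E\hat h_n-h\|_\infty\le\int|W(y)|\,\omega_h\big(|y|\max_jb_j(n)\big)\,dy.$$

The right side tends to zero by dominated convergence. ∎

Lemmas 4 and 5 with $Y\equiv1$, together with (P1), prove the first theorem.

**THEOREM 1.** *Let $f$ be a uniformly continuous density on $R^k$. Let $W$ be $\omega$-admissible, for instance $W\in\mathcal C_\omega$, with $\int W=1$. If (C1) and (C2) hold, then*

$$\|\hat f_n-f\|_\infty\to0\quad\text{completely}.$$

For $\omega(\delta)=\delta$, condition (C2) follows from (C1). In particular, Lemma 4 and Theorem 1 apply to continuous compactly supported weight functions under (C1) alone.

For the converse, let $f$ be uniformly continuous and positive on a closed cube $I$. After a translation, $I=[-\rho,\rho]^k$. Put

$$c_0=\min_If,\qquad Q=[\rho/2,\rho]^k,\qquad R_n=\{-x/b(n):x\in Q\}.$$

The distance of the box $R_n$ from the origin tends to infinity. On $R_n$ the density of $-U_i$ is at least $c_0v_n$. Let $e_1$ be the first coordinate vector.

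The next proof is a quantitative use of a familiar device, which places a translate of a finite set inside a small set by shifts at finer and finer scales; compare Erdős and Kakutani [9].

**LEMMA 6.** *Suppose that (C1) holds and (C2) fails. There are $c,C>0$ with the following property. For every $0<\theta\le1/8$ there are arbitrarily large $n$ for which some $V\ge0$, vanishing outside $R_n$, satisfies $\omega_V\le\omega$, $\int V\le C\theta$ and*

$$P\Big(\max_{0\le s\le1}\sum_{i=1}^nV(se_1-U_i)\ge c\lambda_n\Big)\ge1-\theta.$$

PROOF. The upper limit in (C2) is nondecreasing in $\theta$. Hence there is $c_1>0$ such that, for every $\theta$,

$$\sum_{i=1}^n\omega(\theta^i)\ge c_1\lambda_n$$

for infinitely many $n$. Fix $\theta$ and take such an $n$, sufficiently large.

Put $\ell=\lambda_n^{-1/k}$, so that $1/n\le\ell\le1$. The sides of $R_n$ tend to infinity, and its volume is $n\ell^k\operatorname{vol}Q$. Thus it contains $\lceil c_2n\rceil$ disjoint open cubes $Q_j'$ of side $3\ell$, where $c_2=\min(1,6^{-k}\operatorname{vol}Q)$. Let $Q_j$ be the concentric cube of side $\ell$, and set

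$$p_j=\ell\theta^j,\qquad a_j=\omega(p_{j+1}).$$

Since $\ell\ge\theta^r$ and $\omega(\theta^j)$ is nonincreasing in $j$,

$$\sum_{j\le\lceil c_2n\rceil}a_j\ge\sum_{j\le\lceil c_2n\rceil}\omega(\theta^{j+r+1})\ge c_1c_2\lambda_n-(r+1)\omega(1).$$

Let $c_3=c_1c_2/2$. By (C1) and the bound $a_j\le\omega(1)$, there is $J\le\lceil c_2n\rceil$ with

$$c_3\lambda_n\le\sum_{j\le J}a_j\le2c_3\lambda_n.\tag{2.4}$$

Define

$$O_j=\{u\in Q_j':\operatorname{dist}(u_1,p_j\mathbb Z)<4p_{j+1}\},\qquad O=\bigcup_{j\le J}O_j,\qquad V(u)=\omega(\operatorname{dist}(u,O^c)).$$

Subadditivity gives $\omega_V\le\omega$. Since $8p_{j+1}\le p_j$, the slabs forming $O_j$ are disjoint, and so $V\le\omega(4p_{j+1})\le4a_j$ on $O_j$. Also

$$\operatorname{vol}O_j\le(3\ell)^{k-1}(3\ell/p_j+2)\,8p_{j+1}\le11\cdot3^k\theta/\lambda_n.$$

By (2.4), $\int V\le88\cdot3^kc_3\theta$.

Call $j\le J$ *occupied* if $Q_j$ contains one of the points $-U_i$, and in that case choose one such point $u^{(j)}$. Define $s_1,\dots,s_J$ successively. If $j$ is not occupied, put $s_j=0$. Otherwise choose $s_j\in[0,p_j)$ so that

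$$u_1^{(j)}+s_1+\dots+s_j\in p_j\mathbb Z.$$

Let $s=\sum_js_j$. Then $s\le2p_1\le\ell/4$ and $\sum_{i>j}s_i\le2p_{j+1}$. For each occupied $j$, the open ball of radius $2p_{j+1}$ about $u^{(j)}+se_1$ therefore lies in $O_j$. It follows that

$$\sum_{i=1}^nV(se_1-U_i)\ge Z:=\sum_{j\le J}a_j1\{j\text{ is occupied}\}.$$

Each $j$ is occupied with probability at least $1-(1-c_0/n)^n\ge1-e^{-c_0}$. Occupancy indicators of disjoint sets have nonpositive covariances, because $(1-p-p')^n\le(1-p)^n(1-p')^n$. With $2c=(1-e^{-c_0})c_3$, (2.4) gives

$$EZ\ge2c\lambda_n,\qquad\operatorname{Var}Z\le2c_3\omega(1)\lambda_n.$$

By Chebyshev's inequality, $P(Z<c\lambda_n)=O(1/\lambda_n)$, which is at most $\theta$ for large $n$. ∎

**THEOREM 2.** *Let $f$ be a uniformly continuous density that is positive on a closed cube $I$. If (C1) or (C2) fails, there is a nonnegative $W\in\mathcal C_\omega$ with $\int W=1$ for which $\sup_I|\hat f_n-f|$ does not tend to zero in probability.*

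PROOF. Suppose first that (C1) fails; this case is classical. Then $\lambda_n\le L\log n$ along a subsequence, for some $L>0$. Let $W$ be a Lipschitz density supported in $[-d/2,d/2]^k$, where $DLd^k\le1/2$.

For large $n$ in the subsequence, $Q$ contains at least a constant times $n/\log n$ disjoint boxes with sides $d\,b_j(n)$. Each box is free of observations with probability at least

$$\Big(1-\frac{\log n}{2n}\Big)^n\ge n^{-3/4}.$$

The number of empty boxes has mean tending to infinity, and its variance is at most its mean. Thus some box is empty with probability tending to one. At its centre $\hat f_n=0$, while $f\ge c_0$.

Now suppose that (C1) holds and (C2) fails. Take $c,C$ from Lemma 6, and fix $0<\theta_0\le1/8$ with $C\theta_0\le\min(1/2,c/(2D))$. Apply the lemma successively with $\theta=2^{-j}\theta_0$, $j\ge1$. This gives $n_1<n_2<\cdots$ and functions $V_j$, and the $n_j$ can be chosen so that the boxes $R_{n_j}$ are disjoint. Let $W_0$ be a compactly supported Lipschitz density, and put

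$$\mu=\sum_j\int V_j\le C\theta_0,\qquad W=(1-\mu)W_0+\sum_jV_j.\tag{2.5}$$

The supports are disjoint, so $\sum_jV_j=\sup_jV_j$ has modulus of continuity at most $\omega$. Hence $W$ is a probability density in $\mathcal C_\omega$.

Let $n=n_j\to\infty$. With probability tending to one there is a point $x=b_1(n)se_1\in I$, with $0\le s\le1$, at which $V_j$ contributes at least $c$ to $\hat f_n(x)$. By Theorem 1, the term $(1-\mu)W_0$ contributes $(1-\mu)f(x)+o_P(1)$, uniformly in $x$. The other terms are nonnegative. Therefore

$$\hat f_n(x)-f(x)\ge c-\mu D-o_P(1)\ge c/2-o_P(1).\qquad∎$$

**COROLLARY 1.** *Fix a uniformly continuous density $f$, a modulus $\omega$ and the bandwidths. The following are equivalent.*

*(a) Conditions (C1) and (C2) hold.*

*(b) $\|\hat f_n-f\|_\infty\to0$ completely for every $W\in\mathcal C_\omega$ with $\int W=1$.*

*(c) $\|\hat f_n-f\|_\infty\to0$ in probability for every probability density $W\in\mathcal C_\omega$.*

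This combines Lemma 1(i) with Theorems 1 and 2. The next corollary makes the criterion explicit.

**COROLLARY 2.** *(i) For $\omega=L_\gamma$ with $\gamma\ge1$, statement (a) is equivalent to (C1). For $0<\gamma<1$, it is equivalent to $\liminf n^\gamma v_n>0$.*

*(ii) A modulus $\omega$ satisfies (C2) for all bandwidths satisfying (C1) if and only if $\sum_{i\le n}\omega(2^{-i})=O(\log n)$.*

*(iii) For any bandwidths and any uniformly continuous density $f$, there is a uniformly continuous probability density $W$ for which $\|\hat f_n-f\|_\infty$ does not tend to zero in probability.*

PROOF. (i) For small $\theta$,
$$\sum_{i\le n}L_\gamma(\theta^i)=(\log(1/\theta))^{-\gamma}\sum_{i\le n}i^{-\gamma}.$$
Thus (C2) is equivalent to $\sum_{i\le n}i^{-\gamma}=O(\lambda_n)$, and the assertion follows.

(ii) Sufficiency is immediate. Put $S_n=\sum_{i\le n}\omega(2^{-i})=o(n)$, and suppose that $S_n/\log n\to\infty$ along a subsequence. Choose equal bandwidths with $\lambda_n=\sqrt{S_n\log n}$ on this subsequence and $\lambda_n=\log^2n$ elsewhere. Then (C1) holds. For every integer $K\ge1$, grouping terms gives

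$$\sum_{i\le n}\omega(2^{-Ki})\ge S_n/K-\omega(1),$$

so (C2) fails.

(iii) Let $\omega$ be the least concave majorant of $g(\delta)=\sup\{v_n:e^{-n^2}\le\delta\}$, where $g(0)=0$. Since $g$ is bounded and nondecreasing, and $g(0+)=0$, this is a modulus. For each $\theta$ and all large $n$,
$$\sum_{i\le n}\omega(\theta^i)\ge n\,\omega(e^{-n^2})\ge\lambda_n.$$
Hence (C2) fails, and Theorem 2 applies. ∎

The remaining results concern regression.

**THEOREM 3.** *Let $f$ be a uniformly continuous density.*

*(i) Suppose that the hypotheses of Theorem 1 hold, $Y$ is bounded and $h$ is uniformly continuous. Then $\|\hat h_n-h\|_\infty\to0$ completely. Moreover, $\sup_I|\hat m_n-m|\to0$ completely for every Borel set $I$ with $\inf_If>0$.*

*(ii) Suppose that (C1) or (C2) fails, and that $f$ is positive on a closed cube $I$. There are a probability density $W\in\mathcal C_\omega$ and a continuous compactly supported function $0\le m\le1$ such that, for $Y=m(X)$, $\sup_I|\hat m_n-m|$ does not tend to zero in probability.*

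PROOF. (i) The first assertion follows from Lemmas 4 and 5. Let $\kappa=\inf_If$. On the event $\|\hat f_n-f\|_\infty\le\kappa/2$,

$$\sup_I|\hat m_n-m|\le\frac2\kappa\Big(\|\hat h_n-h\|_\infty+\frac{\|h\|_\infty}\kappa\|\hat f_n-f\|_\infty\Big).\tag{2.6}$$

Theorem 1 now gives the second assertion.

(ii) Use the notation of Lemma 6. Choose $m=1$ near $Q$ and $m=0$ near the origin. If (C1) fails, the centre of an empty box in the proof of Theorem 2 has $\hat m_n=0$ and $m=1$.

Otherwise use (2.5), choosing each $n_j$ so large that two further requirements hold.

- For each $l<j$, with probability at least $1-2^{-j}$, no point $se_1-X_i/b(n_l)$ with $i\le n_l$ and $0\le s\le1$ lies in $R_{n_j}$. This is possible because $R_n$ moves off to infinity.
- With probability at least $1-2^{-j}$, the estimate at sample size $n_j$ formed from $W_0+V_1+\dots+V_{j-1}$ is everywhere at most $2D$. This follows from Lemma 4, since that function is continuous, compactly supported, and has integral at most $3/2$.

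Let $n=n_j\to\infty$. With probability tending to one, the following hold at the point $x$ found in Theorem 2. The term $V_j$ contributes some $c'\ge c$ to $\hat f_n(x)$, the earlier terms contribute at most $2D$, and the later terms contribute nothing.

Every observation counted by $V_j$ satisfies $X_i-x\in Q$. As $|x|\le b_1(n)$, it has $Y_i=1$ for large $n$. Hence

$$\hat m_n(x)\ge\frac{c'}{c'+2D}\ge\frac c{c+2D},$$

whereas $m(x)=0$. ∎

For bandwidths of power order, boundedness of $Y$ can be replaced by an exact moment condition. No conditional moment is assumed. The proof uses chaining [6] along the shrunken centres (2.3).

**THEOREM 4.** *Let $0<\beta<1$ and $q=2/(1-\beta)$, and suppose that $n^\beta v_n$ is bounded away from zero and infinity. Let $f$ be bounded and $h$ uniformly continuous. Let $W$ be $L_\beta$-regular, for instance $W\in\mathcal C_{L_\beta}$, with $\int W=1$. Then*

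$$\|\hat h_n-h\|_\infty\to0\ \text{ completely}\quad\text{if and only if}\quad E|Y|^q<\infty.$$

*If this moment is finite and $f$ is uniformly continuous, then $\sup_I|\hat m_n-m|\to0$ completely for every Borel set $I$ with $\inf_If>0$.*

PROOF. Put $\alpha=1-\beta=2/q$, so that $\lambda_n\asymp n^\alpha$. Conditions (C1) and (C2) hold for $L_\beta$.

Suppose that $E|Y|^q<\infty$. By Lemma 5, Theorem 1 and (2.6), it suffices to show that $\Delta_n(Y,W)\to0$ completely. For this purpose rescale $W$ so that $\|W\|_\infty\le1$. By (1.2),

$$\log N_W(n,a)\le C(\log n+a^{-1/\beta})\qquad(0<a\le1).\tag{2.7}$$

Fix $B>0$ and put $B_n=n^{1/q}/\log n$. For large $n$, write $Y=Y'+Y''+Y'''$ according as $|Y|\le B$, $B<|Y|\le B_n$ or $|Y|>B_n$. Lemma 4 disposes of $Y'$.

For $Y'''$, we have $\lambda_n\Delta_n(Y''',W)\le\sum_i|Y_i'''|+nE|Y'''|$, and

$$nE|Y'''|\le nB_n^{1-q}E|Y|^q=o(\lambda_n).$$

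Each of the following events has probabilities summable in $n$.

- More than $(\log n)^{q+1}$ of the $Y_i'''$ are nonzero. Their number is binomial with mean $O((\log n)^q)$, so the exponential Markov inequality applies.
- Two of the $|Y_i|$ exceed $\lambda_n(\log n)^{-q-2}$. This has probability $O(n^{-2}(\log n)^{2q(q+2)})$.
- Some $|Y_i|$ exceeds $\varepsilon\lambda_n$. Here $\sum_nnP(|Y|>\varepsilon\lambda_n)<\infty$ because $E|Y|^q<\infty$.

Outside these events, $\sum_i|Y_i'''|\le\varepsilon\lambda_n+\lambda_n/\log n$. Thus $\Delta_n(Y''',W)\to0$ completely.

For $Y''$, put $\tau^q=E|Y|^q1\{|Y|>B\}$ and $\Sigma=\sum_i|Y_i''|^q$. Since $e^x\le1+2x$ on $[0,1]$,
$$E\exp(\Sigma/B_n^q)\le\exp(2n\tau^q/B_n^q).$$
By (P2),

$$\|\Sigma\|_r\le2n\tau^q+rB_n^q=n(2\tau^q+o(1)).\tag{2.8}$$

Fix the sample. Let $a_j=2^{-j}$, and let $J$ be the least integer with $a_J\le v_n$. For $u=(W(t-U_i))_i$, put $\pi_0u=0$. For $1\le j\le J$, let $\pi_ju$ be the shrunken centre of a ball containing $u$, taken from a cover by $N_W(n,a_j)$ balls of radius $a_j$.

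The increment $d=\pi_ju-\pi_{j-1}u$ takes at most $N_W(n,a_j)^2$ values. By (2.3), $|d_i|\le\min(|u_i|,4a_j)$. Hölder's inequality gives

$$\sum_i(Y_i''d_i)^2\le\Sigma^{2/q}\Big(\sum_i|d_i|^{2/\beta}\Big)^\beta\le\Sigma^{2/q}(4a_j)^{2-\beta}T^\beta.$$

The remainder $u-\pi_Ju$ has coordinates at most $2v_n$ in absolute value. By (P3) and (2.7), the conditional $L^r$ norm of $\sup_t|\sum_i\sigma_iY_i''W(t-U_i)|$ is at most

$$2v_nn^{1-1/q}\Sigma^{1/q}+C\,\Sigma^{1/q}T^{\beta/2}\sum_{j=1}^Ja_j^{1-\beta/2}\big(\sqrt{\log n}+a_j^{-1/(2\beta)}\big).$$

Since $1-\beta/2-1/(2\beta)=-\alpha^2/(2\beta)$, the sum over $j$ is $O(n^{\alpha^2/2})$. Since $1/q+\beta/2\le1$, Hölder's inequality also gives

$$\|\Sigma^{1/q}T^{\beta/2}\|_r\le\|\Sigma\|_r^{1/q}\|T\|_r^{\beta/2}.$$

Now use (2.8), Lemma 3, (P4) and the identity $\alpha/2+\alpha\beta/2+\alpha^2/2=\alpha$. They yield

$$\limsup_n\|\Delta_n(Y'',W)\|_r\le C\tau,$$

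with $C$ independent of $B$. Given $\varepsilon>0$, choose $B$ so that $e^2C\tau<\varepsilon$. By (P1), $P(\Delta_n(Y'',W)>\varepsilon)\le n^{-2}$ for large $n$. This proves sufficiency.

Conversely, suppose that $\|\hat h_n-h\|_\infty\to0$ completely. Take an independent copy of the sample, marked by tildes, and put

$$Z_i(t)=Y_iW(t-U_i)-\tilde Y_iW(t-\tilde U_i).$$

These random functions are independent and symmetric, and $\sum_nP(\|\sum_{i\le n}Z_i\|_\infty>\lambda_n)<\infty$. Lévy's inequality [12, Proposition 2.3] states that

$$P\big(\max_{i\le n}\|Z_i\|_\infty>\lambda_n\big)\le2P\Big(\Big\|\sum_{i\le n}Z_i\Big\|_\infty>\lambda_n\Big).$$

Moreover, $\|Z_i\|_\infty\ge\xi_i:=\|W\|_\infty\big||Y_i|-|\tilde Y_i|\big|$. Using $1-(1-p)^n\ge\frac12\min(np,1)$, we obtain $\sum_nnP(\xi_1>\lambda_n)<\infty$. As $\lambda_n\asymp n^{2/q}$, this implies $E\xi_1^q<\infty$. Fubini's theorem then gives $E|Y|^q<\infty$. ∎

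## 3. Comparisons and examples of weight functions

The weight functions in Theorem 1 of Cheng and Taylor [2] satisfy (1.1) and are continuous almost everywhere. Their bandwidth condition implies (C1). Theorems 1 and 3 above therefore contain their Theorems 1 and 3. That the moment of $X$ and the modulus condition are unnecessary for compactly supported $W$ is already known from [1] and [5]. The new point is that, once the tail of $W$ is left free, a modulus condition is needed, and (C2) is the exact one.

By Lemma 1 with $\omega(\delta)=\delta$, Theorem 1 also gives uniform consistency under (C1) for the almost everywhere continuous weight functions satisfying (1.1), and for those of VC type. The papers [7] and [10] contain rates of convergence, and [7] obtains uniformity in the bandwidth and notes a variant with polynomial bracketing numbers. Those results are not superseded here. Nor is a characterization of the individual consistent weight functions claimed.

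An explicit weight function outside both earlier families can be given for $k=1$. Choose distinct integers $z_{d,i}$, $1\le i\le d<\infty$. Let $O$ be the union of the intervals

$$z_{d,i}+\big(j4^{-d},(j+1)4^{-d}\big),\qquad0\le j<2^d,$$

for which the $i$th binary digit of $j$ is $1$. Let $W$ be the probability density proportional to $L_1(\operatorname{dist}(\cdot,O^c))$. It belongs to $\mathcal C_{L_1}$, because $O$ has finite measure.

Near each $z_{d,i}$ the function $W$ has a peak of height $w_d\asymp1/d$, so (1.1) fails. As $t$ runs through the points $(j+\frac12)4^{-d}$, the vector $(W(t+z_{d,i}))_{i\le d}$ takes every value in $\{0,w_d\}^d$. These $2^d$ vectors are separated by at least a constant times $d^{-3/2}$ in the empirical $L^2$ norm, so $W$ is not of VC type. Nevertheless, Corollary 2(i) shows that this $W$ gives uniform complete convergence for every uniformly continuous $f$ under (C1) alone.

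For $0<\gamma<\beta<1$, Theorem 2 produces a density $W\in\mathcal C_{L_\gamma}$ that fails at a given $f$ for equal bandwidths with $v_n=n^{-\beta}$. No theorem whose only bandwidth requirement is (C1) can cover that pair $W,f$. Theorem 1 still applies to it whenever $\liminf n^\gamma v_n>0$.

For regression with bounded responses, the necessity of (C1) goes back to Collomb [3]. For unbounded responses, Mack and Silverman [13] and Einmahl and Mason [7] obtain almost sure results from moment bounds that hold uniformly in $x$. Theorem 4 concerns complete convergence and uses only an unconditional moment, which is also necessary for $\hat h_n$. Its exponent at the formal value $\beta=0$ is $2$, as in the theorem of Hsu and Robbins [11] and Erdős [8].

Finally, consider the usual choice $b_j(n)\asymp n^{-1/(k+4)}$, for which $\beta=k/(k+4)$. The condition $nv_n^2>n^\delta$ of [2] holds only when $k\le3$. For uniformly continuous $f$ and every $k$, the estimate $\hat f_n$ converges uniformly and completely for all $W\in\mathcal C_{L_\gamma}$ of integral one exactly when $\gamma\ge k/(k+4)$. For such $W$ and uniformly continuous $h$, the estimate $\hat h_n$ converges uniformly and completely exactly when $E|Y|^{(k+4)/2}<\infty$.
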